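\documentclass[reqno]{amsart}
\usepackage{amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\ve}{\varepsilon}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\PP}{\mathcal{P}}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}
\title[Incommensurable periods]{Infinite-horizon problems with incommensurable periods: nonexistence and logarithmic lower bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Blot, Bouadi and Nazaret solved discounted variational and least squares problems on spaces of periodic functions. We show that their existence theorems fail for sums of periodic functions whenever two of the periods are incommensurable. For the Lagrangian $\frac12|x'|^2+F(x)$, where $F\geq0$ is any nonconstant $C^2$ potential with a Hessian of polynomial growth, no sum of absolutely continuous periodic functions is optimal when the initial value lies in a certain nonempty open set. This set has full measure if $F$ is a polynomial. From such initial values, $\ve$-optimal trajectories have a long-run mean square velocity of at least $c(\log\frac1\ve)^{d-1}$, where $d$ is the number of commensurability classes of the periods. The bound is sharp for two periods with a badly approximable ratio, and the critical exponent is $2(d-1)$ for almost all periods.
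\end{abstract}

\maketitle
\noindent
{MSC 2020:} 49J05, 49N20, 11J83.\\
{Key words:} infinite-horizon variational problem, incommensurable periods, nonexistence, small divisors.

\section{Introduction}
We ask whether discounted problems under a periodicity constraint keep their solutions when a trajectory may superpose several cycles.

In \cite{BBN}, Blot, Bouadi and Nazaret minimize $\int_0^{+\infty}e^{-rt}L(t,x(t),x'(t))\,dt$ over $T$-periodic trajectories with a given initial value. The constraint protects remote generations from the discount. Their existence results \cite[Theorems 4.2 and 4.3]{BBN} hold in $W^{1,\alpha}$, $\alpha\geq1$, for nonnegative Lagrangians which are convex and coercive in the velocity. An economy or an ecosystem may follow several cycles at once, for instance a year and a generation. Given $r>0$ and periods $T_1,\dots,T_m>0$, we therefore consider
\begin{equation}\label{P}
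\left.
\begin{array}{rl}
{\rm Minimize}& J(x):=\displaystyle\int_0^{+\infty}e^{-rt}\Big(\frac12|x'(t)|^2+F(x(t))\Big)dt\\[2mm]
{\rm when}& x=p_1+\dots+p_m,\quad x(0)=\eta,\\
& p_j\in W^{1,2}_{\rm loc}(\R;\R^n)\mbox{ is $T_j$-periodic.}
\end{array}\right\}
\end{equation}
We always assume that
\begin{equation}\label{A}
F\in C^2(\R^n,\R_+)\mbox{ and $D^2F$ has at most polynomial growth.}
\end{equation}
These Lagrangians satisfy the hypotheses of both theorems of \cite{BBN}. We denote the infimum in \eqref{P} by $V(\eta)$, and the number of commensurability classes of the periods by $d$.

If $d=1$, Problem \eqref{P} always has a solution. Our main result says that if $d\geq2$, then \emph{every} nonconstant $F$ satisfying \eqref{A} is a counterexample: there is a nonempty open set $\Omega$ of initial values from which no solution exists. No arithmetic condition on the periods prevents this. If $F$ is a polynomial, the complement of $\Omega$ has dimension at most $n-1$, and if $F(x)=\frac12|x|^2$ it is $\{0\}$.

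The failure can be measured by the average adjustment cost of remote generations,
\[
K(x):=\liminf_{\tau\to+\infty}\frac1\tau\int_0^\tau|x'(t)|^2dt .
\]
For $\eta\in\Omega$ and small $\ve$, we prove that every admissible $x$ satisfies
\begin{equation}\label{LB}
J(x)\leq V(\eta)+\ve\quad\Longrightarrow\quad K(x)\geq c\Big(\log\frac1\ve\Big)^{d-1}.
\end{equation}
Thus a second cycle allows the planner to pass an unbounded cost to the future, and approaching the optimum forces the planner to do so. The order in \eqref{LB} is attained for two periods with a badly approximable ratio. For almost all periods, the order $(\log\frac1\ve)^\gamma$ can be achieved if and only if $\gamma>2(m-1)$. The closure of the admissible set always contains a minimizer, and for almost all periods it is a sum of periodic functions of class $W^{\theta,2}_{\rm loc}$ for all $\theta<1$. For these periods, existence is lost exactly at the order of differentiability used in \cite{BBN}.

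The same method applies to the decomposition of a signal $f$ into a trend and several seasonalities,
\begin{equation}\label{LS}
\inf_{p_j\in L^2_{\rm loc}\ T_j\text{-periodic},\ a\in\R^n}\ \int_0^{+\infty}e^{-rt}\Big|f(t)-\sum_{j=1}^mp_j(t)-ta\Big|^2dt .
\end{equation}
For $m=1$ the infimum is always attained \cite[Theorem 3.6]{BBN}. For $d\geq2$ it is not attained even for $f(t)=t^2$, because signals in the weighted space $W^{1,2}$ must satisfy a linear compatibility condition. With two incommensurable periods, this condition is sufficient exactly when their ratio is badly approximable. With three pairwise incommensurable periods, its sufficiency would give an exception to Littlewood's conjecture.

\medskip
The closest earlier work is \cite{BBN}, and we know of no previous study of \eqref{P} with $d\geq2$. Quasi-periodic and almost periodic control problems are treated in a different setting by Pennequin \cite{Pe}. It is well known that a limit of sums of periodic functions need not be such a sum; for the related periodic decomposition problem, see Laczkovich and R\'ev\'esz \cite{LR} and the survey \cite{FR}. This alone would produce a counterexample with a specially chosen time-dependent Lagrangian, but it says nothing about a given one. Small divisors like ours occur in the simultaneous control of strings \cite{AT,DZ}. Our linear tool is the classical description of a span of exponentials by a Blaschke product \cite{Ni}, and the idea that a single jump is an obstruction for every irrational rotation goes back to von Neumann \cite{vN}. The main step here is to show that such a jump must occur in the nonlinear problem. If it vanishes on an open set of initial values, then $V$ satisfies there the Hamilton--Jacobi equation of the \emph{unconstrained} problem. We rule this out on $\R^n$, and on every open set if $F$ is a polynomial.

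\medskip
Section 2 fixes the notation and estimates the small divisors. Section 3 studies the projection on the closed sum of the periodic spaces and treats \eqref{LS} (Theorem \ref{thLS}). Section 4 contains the nonexistence result and the bound \eqref{LB} (Theorem \ref{main}). Section 5 gives the corresponding upper bounds (Theorem \ref{sharp}).

\section{Notation and Preliminaries}

The letters $c,C$ denote positive constants which may change from line to line. The distance from $\theta\in\R$ to $\Z$ is $\langle\theta\rangle$. The number $\theta$ is \emph{badly approximable} if $\inf_{k\geq1}k\langle k\theta\rangle>0$, and then so is $1/\theta$.

Let $\HH:=L^2(\R,e^{-rt}dt;\R^n)$, with inner product $(\cdot\mid\cdot)$ and norm $\|\cdot\|$. Let $H$ and $H_-$ be the subspaces of functions supported in $\R_+$ and in $\R_-$, and let $1_+$ be the indicator function of $\R_+$. The Sobolev spaces of order $k$ with the same weight are denoted by $\HH^k$ on $\R$ and by $H^k$ on $\R_+$. Linear operators act on each coordinate. In linear arguments we complexify, and we may assume $n=1$.

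We set
\[
\Lambda:=\bigcup_{j=1}^m\frac{2\pi}{T_j}\Z\setminus\{0\},\qquad e_\lambda(t):=e^{i\lambda t}1_+(t).
\]
Let $\PP\subset H$ be the space of sums $u_1+\dots+u_m$, where $u_j\in L^2_{\rm loc}$ is $T_j$-periodic with zero mean. Equivalently, $\PP$ consists of the series $u=\sum_{\lambda\in\Lambda}a_\lambda e_\lambda$ with $(a_\lambda)\in\ell^2$. They converge in $H$, and Parseval's formula for almost periodic functions reads
\begin{equation}\label{parseval}
\lim_{\tau\to+\infty}\frac1\tau\int_0^\tau|u|^2dt=\sum_{\lambda\in\Lambda}|a_\lambda|^2 .
\end{equation}
Let $M$ be the closure of $\PP$ in $H$, and let $\Pi$ be the orthogonal projection of $H$ on $M$. The translations $u\mapsto u(\cdot+s)|_{\R_+}$, $s\geq0$, form a strongly continuous semigroup on $H$ which preserves $\PP$ and $M$.

Finally, $X$ is the Hilbert space of locally absolutely continuous $x:\R_+\to\R^n$ with $x'\in M$, normed by $\|x\|_X^2=|x(0)|^2+\|x'\|^2$. The admissible trajectories of \eqref{P} are those with $x(0)=\eta$ and $x'\in\PP$.

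\begin{proposition}\label{growth}
Let $\tau_*:=1+T_1+\dots+T_m$. For $u\in M$, $x\in X$ and $t\geq0$,
\[
\|u\|_{L^2(t,t+1)}\leq C(1+t)^{m-1}\|u\|_{L^2(0,\tau_*)},\qquad |x(t)|\leq C(1+t)^m\|x\|_X .
\]
In particular, $\|\cdot\|_{L^2(0,\tau_*)}$ is an equivalent norm on $M$.
\end{proposition}

\begin{proof}
Write $\Delta_ju=u(\cdot+T_j)-u$ and $y_k=\Delta_{k+1}\cdots\Delta_mu$, so that $y_m=u$. We have $y_0=0$ for $u\in\PP$, hence for $u\in M$. If $s\in[0,T_k]$, then $\|y_k\|_{L^2(s,s+1)}\leq2^m\|u\|_{L^2(0,\tau_*)}$. Moreover
\[
y_k(\cdot+lT_k)=y_k+\sum_{i=0}^{l-1}y_{k-1}(\cdot+iT_k).
\]
By induction, $\|y_k\|_{L^2(t,t+1)}\leq C(1+t)^{k-1}\|u\|_{L^2(0,\tau_*)}$ for $1\leq k\leq m$. The bound on $x$ follows by integrating $x'$.
\end{proof}

The periods will enter through the meromorphic function
\[
B(z):=\prod_{\lambda\in\Lambda,\ \lambda>0}\frac{(z-r)^2+\lambda^2}{z^2+\lambda^2}.
\]
It is the Blaschke product of the half-plane $\Re z>r/2$ with simple zeros $r+i\lambda$, $\lambda\in\Lambda$. Its inverse $1/B(z)=B(r-z)$ is the Blaschke product of $\Re z<r/2$ with simple zeros $i\lambda$. The residue $\rho_\lambda$ of $B$ at $i\lambda$ satisfies
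\begin{equation}\label{rho}
|\rho_\lambda|=r\prod_{\mu\in\Lambda\setminus\{\lambda\}}\Big(1+\frac{r^2}{(\lambda-\mu)^2}\Big)^{1/2}.
\end{equation}
We set
\[
\sigma(N):=\sum_{\lambda\in\Lambda,\ |\lambda|\leq N}|\rho_\lambda/\lambda|^2 .
\]
The next estimate rests on Dirichlet's principle. For related lower bounds on sums of reciprocals of fractional parts, see \cite{LV}.

\begin{proposition}\label{divisors}
Assume that $d\geq2$.
\begin{itemize}
\item[(i)] We have $\limsup_{|\lambda|\to\infty}|\rho_\lambda/\lambda|>0$, and $\sigma(N)\geq c(\log N)^{d-1}$ for large $N$.
\item[(ii)] If $d=m$ and $\lambda=\pm2\pi k/T_i$ with $k\geq1$, then
\[
c\leq|\rho_\lambda/\lambda|\;k\prod_{j\neq i}\langle kT_j/T_i\rangle\leq C .
\]
\end{itemize}
\end{proposition}

\begin{proof}
Number the periods so that $T_1,\dots,T_d$ are pairwise incommensurable. Set $\nu=d-1$, $\alpha_j=T_{j+1}/T_1$ and
\begin{equation}\label{Q}
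Q_k:=\big(k\langle k\alpha_1\rangle\cdots\langle k\alpha_\nu\rangle\big)^{-1}.
\end{equation}
Let $\lambda=\pm2\pi k/T_1$. The point of $\frac{2\pi}{T_{j+1}}\Z$ nearest to $\lambda$ is at distance $\frac{2\pi}{T_{j+1}}\langle k\alpha_j\rangle$. For large $k$ these $\nu$ points are nonzero, so they are distinct elements of $\Lambda\setminus\{\lambda\}$. All the factors in \eqref{rho} exceed $1$, hence $|\rho_\lambda/\lambda|\geq cQ_k$. After decreasing $c$, this holds for all $k\geq1$. If $d=m$, the sum of $(\lambda-\mu)^{-2}$ over the remaining $\mu$ is bounded independently of $k$, so $|\rho_\lambda/\lambda|\leq CQ_k$. This proves (ii).

Let $a=(a_1,\dots,a_\nu)$ be a vector of positive integers with $|a|:=\sum a_j\leq\log_2N$. Cut $(\R/\Z)^\nu$ into $2^{|a|}$ boxes with sides $2^{-a_j}$. The pigeonhole principle gives an integer $k=k(a)\in[1,2^{|a|}]$ with $\langle k\alpha_j\rangle<2^{-a_j}$ for all $j$. The numbers $-a_j-\log_2\langle k\alpha_j\rangle$ are positive, and their sum is
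\[
-|a|+\log_2k+\log_2Q_k\leq\log_2Q_k .
\]
Hence $Q_k>1$, and a given $k$ arises from at most $(1+\log_2Q_k)^\nu\leq CQ_k^2$ vectors $a$. For large $N$ there are at least $c(\log N)^\nu$ vectors $a$. Therefore $\sum_{k\leq N}Q_k^2\geq c(\log N)^\nu$, and $Q_k>1$ for infinitely many $k$. This proves (i).
\end{proof}

\section{The $L^2$-projection on a sum of spaces of periodic functions}

\subsection{Coefficients and jump of the projection}

Write $\hat f(z)=\int_\R f(t)e^{-zt}dt$. We use two classical facts; see \cite[Chapter 8]{Ho}. First, $f\mapsto\hat f$ is, up to a constant factor, unitary from $\HH$ onto $L^2$ of the line $\Re z=r/2$. It maps $H$ and $H_-$ onto the Hardy classes of exponent $2$ of the right and left half-planes bounded by this line. Second, a Hardy function which vanishes at the zeros of a Blaschke product, with multiplicities, is divisible by that product in the Hardy class.

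Define $U$ on $\HH$ by $\widehat{Uf}=B\hat f$. This operator is unitary, preserves real functions and commutes with translations on $\R$. Hence it is also unitary on $\HH^1$, where it commutes with differentiation. For $f\in H$ we have $(f\mid e_\lambda)=\hat f(r+i\lambda)$. The two facts above therefore give
\begin{equation}\label{hardy}
UH=H\ominus M,\qquad U^{-1}H_-=\{f\in H_-:\hat f(i\lambda)=0\mbox{ for all }\lambda\in\Lambda\}.
\end{equation}
For $f\in\HH$ and $\lambda\in\Lambda$, we set
\[
c_\lambda(f):=\rho_\lambda\int_{-\infty}^0(U^{-1}f)(t)e^{-i\lambda t}dt .
\]
These functionals are continuous, and they vanish on $UH$ and on $H_-$ by \eqref{hardy}. For $g\in H^1$, choose an extension $G\in\HH^1$ and set
\[
\beta(g):=(U^{-1}G)(0).
\]
Since $U^{-1}H_-\subset H_-$, the restriction of $U^{-1}G$ to $\R_+$ depends only on $g$. So $\beta$ is a well defined continuous linear map on $H^1$.

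\begin{theorem}\label{proj}
The following assertions hold.
\begin{itemize}
\item[(i)] We have $c_\lambda(e_\mu)=\delta_{\lambda\mu}$ and $c_\lambda\circ\Pi=c_\lambda$ on $H$. An element $u\in M$ is determined by the $c_\lambda(u)$, and $u\in\PP$ if and only if $(c_\lambda(u))\in\ell^2$. Moreover $c_\lambda(u(\cdot+s))=e^{i\lambda s}c_\lambda(u)$ for $u\in M$ and $s\geq0$.
\item[(ii)] For $g\in H$, $\sum_\lambda|c_\lambda(g)/\rho_\lambda|^2\leq C\|g\|^2$.
\item[(iii)] For $g\in H^1$, $i\lambda c_\lambda(g)=c_\lambda(g')-\rho_\lambda\beta(g)$.
\item[(iv)] For $g\in H^1$, we have $\Pi g=h-\beta(g)R$, where $h\in H^1$, $h(0)=g(0)$ and $R:=U1_+$. In $H$, $\|R(\cdot+s)-R\|\leq C\sqrt s$ for $s\in[0,1]$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) The function $1/(B(z)(z-i\mu))$ is holomorphic on $\Re z\leq r/2$ and is $O(1/|z|)$ at infinity. So it belongs to the left Hardy class, and it is the transform of $U^{-1}e_\mu$. Its value at $i\lambda$ is $\delta_{\lambda\mu}/\rho_\lambda$, which gives the first identity. The second holds because $g-\Pi g\in UH$.

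If $u\in M$, then $U^{-1}u$ is orthogonal to $H$, so it lies in $H_-$. If all the $c_\lambda(u)$ vanish, \eqref{hardy} gives $u\in H_-$, that is $u=0$. If $(c_\lambda(u))\in\ell^2$, it follows that $u=\sum c_\lambda(u)e_\lambda\in\PP$. The converse is clear. The translation formula holds for each $e_\mu$, and extends to $M$ by continuity.

(ii) Let $\varphi=U^{-1}g$ and $T=T_j$. For $\lambda\in\frac{2\pi}T\Z\setminus\{0\}$,
\[
\frac{c_\lambda(g)}{\rho_\lambda}=\int_0^T\sum_{k\geq1}\varphi(t-kT)\,e^{-i\lambda t}dt,\qquad \|\varphi(\cdot-kT)\|_{L^2(0,T)}\leq e^{-r(k-1)T/2}\|g\|.
\]
We apply Bessel's inequality and sum over $j$.

(iii) Let $G\in\HH^1$ extend $g$, and let $\varphi=U^{-1}G$. Then $c_\lambda(g)=c_\lambda(G)$, $c_\lambda(g')=c_\lambda(G')$ and $U^{-1}G'=\varphi'$. Both $\varphi$ and $\varphi'$ are Lebesgue integrable on $\R_-$, and an integration by parts gives the formula.

(iv) The orthogonal projection on $UH$ is $U1_+U^{-1}$, so $g-\Pi g=U(1_+\varphi)$ with $\varphi$ as in (iii). The function $\psi:=1_+(\varphi-\varphi(0))$ lies in $\HH^1\cap H$, and so does $U\psi$. In particular $(U\psi)(0)=0$, and we may take $h=g-U\psi$. Finally, $R(\cdot+s)-R$ is the restriction to $\R_+$ of $U1_{[-s,0)}$, whose norm is at most $C\sqrt s$.
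\end{proof}

It follows that the admissible trajectories are exactly the elements of their closure which have a finite average adjustment cost.

\begin{corollary}\label{energy}
For $x\in X$, we have $K(x)=\sum_\lambda|c_\lambda(x')|^2$. In particular, $x'\in\PP$ if and only if $K(x)<+\infty$.
\end{corollary}

\begin{proof}
Let $u=x'$. If the sum is finite, the formula is \eqref{parseval}. Conversely, suppose that $\frac1{\tau_k}\int_0^{\tau_k}|u|^2\leq A$ for some sequence $\tau_k\to+\infty$. Fix $\lambda\in\Lambda$ and set
\[
v_k:=\frac1{\tau_k}\int_0^{\tau_k-\tau_*}e^{-i\lambda s}u(\cdot+s)\,ds\in M .
\]
Then $\|v_k\|^2_{L^2(0,\tau_*)}\leq\tau_*A$, so $(v_k)$ is bounded in $M$ by Proposition \ref{growth}. By Theorem \ref{proj}(i), $c_\mu(v_k)\to\delta_{\lambda\mu}c_\lambda(u)$ for all $\mu$, hence $v_k\rightharpoonup c_\lambda(u)e_\lambda$. Integrating against $e^{-i\lambda t}$ on $(0,1)$, we get
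\[
\frac1{\tau_k}\int_0^{\tau_k}w_k(t)u(t)e^{-i\lambda t}dt\longrightarrow c_\lambda(u),\qquad w_k:=1_{(0,1)}*1_{(0,\tau_k-\tau_*)} .
\]
Here $0\leq w_k\leq1$. Finitely many exponentials are asymptotically orthonormal in $L^2((0,\tau_k),dt/\tau_k)$, so Bessel's inequality gives $\sum|c_\lambda(u)|^2\leq A$.
\end{proof}

\subsection{Trend and seasonalities}

The competitors in \eqref{LS} form the space $\tilde\PP$ spanned by $\PP$ and the affine functions. Let $\tilde M$ be its closure. A function $f\in H$ is orthogonal to the affine functions exactly when $\hat f$ has at least a double zero at $r$. We therefore replace $B$ by $\tilde B(z)=B(z)(z-r)^2/z^2$, and define $\tilde U,\tilde\rho_\lambda,\tilde c_\lambda,\tilde\beta$ as before. Then $\tilde UH=H\ominus\tilde M$ and $|\rho_\lambda|\leq|\tilde\rho_\lambda|\leq C|\rho_\lambda|$.

\begin{theorem}\label{thLS}
Assume that $d\geq2$.
\begin{itemize}
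\item[(i)] If $f\in H^1$ and Problem \eqref{LS} has a solution, then $\tilde\beta(f)=0$. For $n=1$ and $f(t)=t^2$ there is no solution.
\item[(ii)] Let the periods be pairwise incommensurable. Then Problem \eqref{LS} has a solution for every $f\in H^1$ with $\tilde\beta(f)=0$ if and only if
\begin{equation}\label{litt}
\inf_{k\geq1}\ k\prod_{j\neq i}\langle kT_j/T_i\rangle>0\qquad\mbox{for }i=1,\dots,m .
\end{equation}
\end{itemize}
\end{theorem}

\begin{proof}
We may take $n=1$. The first two identities of Theorem \ref{proj}(i), and parts (ii) and (iii) of that theorem, hold for $\tilde B$ with the same proofs. The $\tilde c_\lambda$ vanish on affine functions, since $1/(z\tilde B)$ and $1/(z^2\tilde B)$ are left Hardy functions which vanish on $i\Lambda$. If $u\in\tilde M$ is annihilated by all the $\tilde c_\lambda$, and the transform of $\tilde U^{-1}u$ also has a double zero at $0$, then $u=0$ as before. So the common kernel of the $\tilde c_\lambda$ in $\tilde M$ has dimension at most two, and it consists of the affine functions.

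Problem \eqref{LS} has a solution exactly when the projection of $f$ on $\tilde M$ lies in $\tilde\PP$. By the above, this means $(\tilde c_\lambda(f))\in\ell^2$. For $f\in H^1$ we have
\begin{equation}\label{cf}
\tilde c_\lambda(f)=\frac{\tilde\rho_\lambda}{i\lambda}\big(a_\lambda-\tilde\beta(f)\big),\qquad (a_\lambda):=\big(\tilde c_\lambda(f')/\tilde\rho_\lambda\big)\in\ell^2 .
\end{equation}
By Proposition \ref{divisors}(i), solvability forces $\tilde\beta(f)=0$. For $f(t)=t^2$, the transform of $\tilde U^{-1}(1_+f)$ is $2/(z(z-r)^2B(z))$. It differs from $\kappa/z$ by a left Hardy function, where $\kappa=2/(r^2B(0))$. Hence $\tilde U^{-1}(1_+f)=\kappa$ on $\R_+$, and $\tilde\beta(f)=\kappa\neq0$. This proves (i).

By Proposition \ref{divisors}(ii), condition \eqref{litt} says that $\tilde\rho_\lambda/\lambda$ is bounded. It is therefore sufficient, by \eqref{cf}. Conversely, suppose that $f\mapsto(\tilde c_\lambda(f))$ maps $\ker\tilde\beta\subset H^1$ into $\ell^2$. This map is bounded by the closed graph theorem. Fix $\chi\in C_c^\infty(-1,0)$ with integral $1$, and let $f_\lambda$ be the restriction to $\R_+$ of $\tilde U(\chi e^{i\lambda\cdot})$. Then $\tilde\beta(f_\lambda)=0$, $\tilde c_\lambda(f_\lambda)=\tilde\rho_\lambda$ and $\|f_\lambda\|_{H^1}\leq C|\lambda|$. So $\tilde\rho_\lambda/\lambda$ is bounded.
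\end{proof}

For $m=2$, condition \eqref{litt} says that $T_2/T_1$ is badly approximable. For $m\geq3$, it implies $\inf_kk\langle kT_2/T_1\rangle\langle kT_3/T_1\rangle>0$. Littlewood's conjecture asserts that no pair of numbers has this property, and such pairs form a set of Hausdorff dimension zero \cite{EKL}.

\section{Nonexistence results for Problem \eqref{P}}

We first extend the problem to $X$. For $x\in X$, define the adjoint state $g_x$ and the \emph{jump} $b(x)\in\R^n$ by
\[
g_x(t):=-\int_0^{+\infty}e^{-rs}\nabla F(x(t+s))\,ds,\qquad b(x):=\beta(g_x).
\]
We have
\begin{equation}\label{adj}
g_x'=rg_x+\nabla F(x),\qquad g_x''=rg_x'+D^2F(x)x' .
\end{equation}
By \eqref{A} and Proposition \ref{growth}, on each bounded subset of $X$ the map $x\mapsto g_x$ is bounded into $H^2$ and Lipschitz into $H^1$. In particular $b$ is continuous. For the same reasons $J$ is finite on $X$, and for $x,v$ in a bounded subset of $X$,
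\begin{equation}\label{taylor}
\big|J(x+v)-J(x)-(x'-g_x\mid v')+g_x(0)\cdot v(0)\big|\leq C\|v\|_X^2 .
\end{equation}
Here we used Taylor's formula, and integrated $e^{-rt}\nabla F(x)\cdot v=(e^{-rt}g_x)'\cdot v$ by parts.

Trigonometric polynomials with frequencies in $\Lambda\cup\{0\}$ and initial value $\eta$ are dense in $\{x\in X:x(0)=\eta\}$. Hence $V(\eta)$ is also the infimum of $J$ on this set. We call $x\in X$ a \emph{relaxed solution} if $J(x)=V(x(0))$. By \eqref{taylor}, a relaxed solution satisfies
\begin{equation}\label{EL}
x'=\Pi g_x .
\end{equation}

\begin{lemma}\label{compact}
\begin{itemize}
\item[(i)] If $x_k\in X$, the sequence $(x_k(0))$ is bounded and $J(x_k)-V(x_k(0))\to0$, then a subsequence converges in $X$ to a relaxed solution. In particular, there is a relaxed solution from every $\eta$.
\item[(ii)] The function $V$ is locally Lipschitz. If $x$ is a relaxed solution from $\eta$, then $V(\eta+\xi)\leq V(\eta)-g_x(0)\cdot\xi+C|\xi|^2$ for $|\xi|\leq1$.
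\end{itemize}
\end{lemma}

\begin{proof}
The function $V$ is upper semicontinuous, being the infimum of the continuous functions $\eta\mapsto J(\eta+v)$ with $v(0)=0$. Since $F\geq0$ and $V\leq F/r$, the sequence $(x_k)$ is bounded. Along a subsequence it converges weakly, hence pointwise, to some $x$. The integrals of $e^{-rt}F(x_k)$ converge, by Proposition \ref{growth} and dominated convergence. Thus
\[
J(x)\leq\liminf J(x_k)\leq\limsup J(x_k)\leq V(x(0))\leq J(x).
\]
So $x$ is a relaxed solution, $\|x_k'\|\to\|x'\|$, and the convergence is strong.

The inequality in (ii) follows from $V(\eta+\xi)\leq J(x+\xi)$ and \eqref{taylor}. Both $C$ and $g_x(0)$ are bounded when $\eta$ stays in a bounded set, so $V$ is locally Lipschitz.
\end{proof}

If $d=1$, then $\Lambda$ lies in a single progression $\frac{2\pi}T\Z$ and $\PP$ is closed. In that case the lemma solves \eqref{P}. In general we set
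\[
Z:=\{x(0): x\mbox{ is a relaxed solution and }b(x)=0\},\qquad\Omega:=\R^n\setminus Z .
\]
The set $Z$ is closed, by Lemma \ref{compact}(i) and the continuity of $b$. On $\Omega$, the small divisors appear in every nearly optimal trajectory.

\begin{lemma}\label{lower}
Let $\eta\in\Omega$. There are $c,\ve_0,\lambda_0>0$ such that, if $0\leq\ve\leq\ve_0$, $x\in X$, $x(0)=\eta$ and $J(x)\leq V(\eta)+\ve$, then
\[
|c_\lambda(x')|\geq c\,|\rho_\lambda/\lambda|\qquad\mbox{whenever }|\lambda|\geq\lambda_0\mbox{ and }|\lambda|\sqrt\ve\leq c .
\]
Consequently, for $\ve>0$, we have $K(x)\geq c^2\big(\sigma(c/\sqrt\ve)-\sigma(\lambda_0)\big)$.
\end{lemma}

\begin{proof}
By Lemma \ref{compact}(i), there are $\ve_0,b_0>0$ such that all these $x$ satisfy $|b(x)|\geq b_0$. They form a bounded subset of $X$. Let $g=g_x$ and $w=x'-\Pi g\in M$. Apply \eqref{taylor} with $v(0)=0$ and $v'=-\theta w$, where $0<\theta\leq1$. This gives
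\[
V(\eta)\leq J(x+v)\leq V(\eta)+\ve-(\theta-C\theta^2)\|w\|^2 .
\]
Fixing a small $\theta$, we get $\|w\|\leq C\sqrt\ve$.

Since $g$ is bounded in $H^2$, Theorem \ref{proj}(ii) and (iii) give $|c_\lambda(g')|\leq C|\rho_\lambda/\lambda|$. Now $c_\lambda(x')=c_\lambda(g)+c_\lambda(w)$, so the same two assertions yield
\begin{equation}\label{asym}
\Big|\frac{i\lambda}{\rho_\lambda}c_\lambda(x')+b(x)\Big|\leq\frac C{|\lambda|}+C|\lambda|\sqrt\ve .
\end{equation}
If $\lambda_0$ is large and $c$ is small, the right side is at most $b_0/2$ in the stated range. The bound on $K(x)$ follows from Corollary \ref{energy}.
\end{proof}

It remains to show that $Z$ is small. On $Z$ the value function satisfies the Hamilton--Jacobi equation of the problem without periodicity constraint, in the following form.

\begin{lemma}\label{HJ}
If $x$ is a relaxed solution from $\eta$ and $b(x)=0$, then
\[
rV(\eta)=F(\eta)-\tfrac12|g_x(0)|^2 .
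\]
\end{lemma}

\begin{proof}
Let $g=g_x$. By \eqref{EL} and Theorem \ref{proj}(iv), $x'\in H^1$ and $x'(0)=g(0)$. The difference quotients of $x'$ belong to $M$ and converge to $x''$ in $H$. So $x''\in M$, and \eqref{EL} gives $(x'-g\mid x'')=0$.

Set $\ell=\frac12|x'|^2+F(x)-g\cdot x'$. By \eqref{adj},
\[
(e^{-rt}\ell)'=e^{-rt}(x'-g)\cdot x''-re^{-rt}\big(\tfrac12|x'|^2+F(x)\big).
\]
The function $e^{-rt}\ell$ and its derivative are integrable on $\R_+$, so it tends to $0$ at infinity. Integration gives $rJ(x)=\ell(0)=F(\eta)-\frac12|g(0)|^2$.
\end{proof}

We combine this with a verification argument, of the kind usual in dynamic programming \cite{CS}. The unconstrained Euler--Lagrange equation is
\begin{equation}\label{ode}
x''=rx'+\nabla F(x).
\end{equation}

\begin{lemma}\label{consistent}
\begin{itemize}
\item[(i)] Let $O\subset Z$ be open, and let $x$ be a relaxed solution with $x([0,s])\subset O$. Then $x(\cdot+s)$ is a relaxed solution, and $x$ solves \eqref{ode} on $(0,s)$.
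\item[(ii)] If $x\in X$ solves \eqref{ode} on $(0,+\infty)$, then $x$ is constant and $\nabla F(x(0))=0$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) By Lemmas \ref{compact}(ii) and \ref{HJ}, for each $\eta\in O$ there is $q(\eta)\in\R^n$ such that
\[
V(\eta+\xi)\leq V(\eta)-q(\eta)\cdot\xi+o(|\xi|),\qquad rV(\eta)=F(\eta)-\tfrac12|q(\eta)|^2 .
\]
Let $y:[0,s]\to O$ be of class $W^{1,2}$. Then $V\circ y$ is absolutely continuous. Wherever $y$ and $V\circ y$ are both differentiable, the inequality above, used for increments of both signs, gives $(V\circ y)'=-q(y)\cdot y'$. At such points
\[
-\big(e^{-rt}V(y)\big)'=e^{-rt}\big(F(y)-\tfrac12|q(y)|^2+q(y)\cdot y'\big)\leq e^{-rt}\big(\tfrac12|y'|^2+F(y)\big).
\]
Denoting by $J_s(y)$ the integral of the right side over $(0,s)$, we obtain
\begin{equation}\label{verif}
V(y(0))\leq J_s(y)+e^{-rs}V(y(s)).
\end{equation}
On the other hand $x(\cdot+s)\in X$, so
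\[
V(x(0))=J_s(x)+e^{-rs}J(x(\cdot+s))\geq J_s(x)+e^{-rs}V(x(s)).
\]
By \eqref{verif} this is an equality, and $x(\cdot+s)$ is a relaxed solution. By \eqref{verif} again, $x$ minimizes $J_s$ among the curves in $O$ with the same endpoints. Hence it solves \eqref{ode} on $(0,s)$.

(ii) Let $E=\frac12|x'|^2-F(x)$. Then $E'=r|x'|^2$ and
\[
(e^{-rt}E)'=re^{-rt}\big(\tfrac12|x'|^2+F(x)\big)\geq0 .
\]
Being nondecreasing and integrable, $e^{-rt}E$ is nonpositive. So $r\int_1^{+\infty}|x'|^2dt\leq-E(1)$, and $K(x)=0$. Corollary \ref{energy} and Theorem \ref{proj}(i) give $x'=0$, and then \eqref{ode} gives $\nabla F(x(0))=0$.
\end{proof}

For a polynomial potential we shall propagate \eqref{ode} from a short interval to the half-line. We use a Lyapunov--Schmidt reduction in coordinates on which translations act explicitly, namely
\[
\pi_N(x):=\big(x(0),(c_\lambda(x'))_{\lambda\in\Lambda\cap(0,N]}\big).
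\]
The map $\pi_N$ sends $X$ onto the finite-dimensional real space $\R^n\times(\C^n)^{\Lambda\cap(0,N]}$.

\begin{lemma}\label{chart}
Let $F$ be a polynomial and let $x$ be a relaxed solution. There are $N$ and a real analytic map $\Psi$ from a neighbourhood of $\pi_N(x)$ into $X$ such that $y=\Psi(\pi_N(y))$ for every relaxed solution $y$ close enough to $x$.
\end{lemma}

\begin{proof}
By Proposition \ref{growth}, $J$ is a continuous polynomial on $X$, with
\[
D^2J(x)(v,v)=\|v'\|^2+\int_0^{+\infty}e^{-rt}D^2F(x)(v,v)\,dt .
\]
The closed subspaces $X_N:=\ker\pi_N$ decrease to $\{0\}$ by Theorem \ref{proj}(i). So any unit vectors $v_N\in X_N$ tend to $0$ weakly, hence pointwise, and for them the last integral tends to $0$ by dominated convergence. Thus $D^2J(x)(v,v)\geq\frac12\|v\|_X^2$ on $X_N$ for some $N$.

Let $\iota$ be a linear right inverse of $\pi_N$. A relaxed solution $y=\iota(a)+v$, with $a=\pi_N(y)$ and $v\in X_N$, satisfies $DJ(\iota(a)+v)|_{X_N}=0$. At $x$, the differential of this equation with respect to $v$ is invertible, by the coercivity just proved. The analytic implicit function theorem in Banach spaces \cite{BT} expresses the nearby solutions $v$ as an analytic function of $a$.
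\end{proof}

We can now prove the main result.

\begin{theorem}\label{main}
Assume that
\begin{itemize}
\item[(a)] $F$ satisfies \eqref{A} and is not constant;
\item[(b)] the periods $T_1,\dots,T_m$ fall into $d\geq2$ commensurability classes.
\end{itemize}
Then the open set $\Omega$ is not empty, and the following assertions hold.
\begin{itemize}
\item[(i)] For $\eta\in\Omega$ there are $c,\ve_0>0$ such that, for $0<\ve\leq\ve_0$, every $x\in X$ with $x(0)=\eta$ and $J(x)\leq V(\eta)+\ve$ satisfies
\[
K(x)\geq c\Big(\log\frac1\ve\Big)^{d-1}.
\]
\item[(ii)] For $\eta\in\Omega$, Problem \eqref{P} has no solution. This remains true if $W^{1,2}_{\rm loc}$ is replaced by $W^{1,\alpha}_{\rm loc}$ for any $\alpha\geq1$.
\item[(iii)] If $F$ is a polynomial, then $Z=\R^n\setminus\Omega$ meets each closed ball in a finite union of connected $C^1$ submanifolds of dimension at most $n-1$. In particular $\Omega$ is dense and of full measure, and $Z$ is discrete if $n=1$.
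\item[(iv)] If $F(x)=\frac12|x|^2$, then $\Omega=\R^n\setminus\{0\}$.
\end{itemize}
\end{theorem}

\begin{proof}
Suppose that $Z=\R^n$. By Lemma \ref{consistent}(i), every relaxed solution solves \eqref{ode} on $(0,+\infty)$. There is one from each $\eta$, so $\nabla F\equiv0$ by Lemma \ref{consistent}(ii). This contradicts (a), and therefore $\Omega\neq\emptyset$.

\smallskip
(i) This follows from Lemma \ref{lower} and Proposition \ref{divisors}(i).

\smallskip
(ii) Let $x=\sum p_j$, where the $p_j$ are $T_j$-periodic and locally absolutely continuous, and suppose that $J(x)<+\infty$. Then $x'\in H$. The averages
\begin{equation}\label{steklov}
u_s:=\frac1s\int_0^sx'(\cdot+\theta)\,d\theta
\end{equation}
belong to $\PP$ and tend to $x'$ in $H$ as $s\to0$. So $x\in X$. Hence the infimum is $V(\eta)$ for every $\alpha$, and a minimizer would be a relaxed solution.

Moreover, $c_\lambda(x')=\lim_{s\to0}c_\lambda(u_s)$ is the sum of the Fourier coefficients at frequency $\lambda$ of those $p_j'$ for which $\lambda\in\frac{2\pi}{T_j}\Z$. It tends to $0$ as $|\lambda|\to\infty$, by the Riemann--Lebesgue lemma. For a relaxed solution from $\eta\in\Omega$, this contradicts Lemma \ref{lower} with $\ve=0$ and Proposition \ref{divisors}(i).

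\smallskip
(iii) We first show that $Z$ has empty interior. Let $O\subset Z$ be open, let $\eta\in O$, and let $x$ be a relaxed solution from $\eta$. The map $s\mapsto x(\cdot+s)$ is continuous into $X$. By Lemmas \ref{consistent}(i) and \ref{chart}, there is $s_0>0$ such that $x$ solves \eqref{ode} on $(0,s_0)$ and
\[
x(\cdot+s)=\Psi\big(x(s),(e^{i\lambda s}c_\lambda(x'))_{\lambda\in\Lambda\cap(0,N]}\big),\qquad 0<s<s_0 .
\]
As a solution of \eqref{ode}, $x$ is analytic on $(0,s_0)$. So the right side is an analytic function of $s$ with values in $X$. Evaluating it at $t\geq0$ shows that $x$ is analytic on $(t,t+s_0)$. Thus $x$ is analytic on $(0,+\infty)$, and it solves \eqref{ode} there by analytic continuation. Lemma \ref{consistent}(ii) gives $\nabla F(\eta)=0$. Hence $\nabla F$ vanishes on $O$, and $O=\emptyset$ because $F$ is a nonconstant polynomial.

Next we use the structure $\R_{\rm an}$. Its definable sets are those described by first-order formulas involving polynomials and restrictions to compact cubes of functions analytic near these cubes. Every such set is a finite union of connected $C^1$ submanifolds \cite{DM}.

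Let $D\subset\R^n$ be a closed ball. By Lemma \ref{compact}(i), the relaxed solutions starting in $D$ form a compact set. By Lemma \ref{chart}, this set is contained in a finite union $\bigcup_i\Psi_i(I_i)\subset X$, where $I_i$ is a compact cube and $\Psi_i$ is analytic near $I_i$. A point $\eta\in D$ then belongs to $Z$ if and only if there are $i$ and $a\in I_i$ such that
\begin{itemize}
\item $\Psi_i(a)(0)=\eta$ and $b(\Psi_i(a))=0$;
\item $J(\Psi_i(a))\leq J(\Psi_j(a'))$ for all $j$ and all $a'\in I_j$ with $\Psi_j(a')(0)=\eta$.
\end{itemize}
Since $J$ and $b$ are continuous polynomials on $X$, the set $Z\cap D$ is definable in $\R_{\rm an}$. It has empty interior, so its finitely many pieces have dimension at most $n-1$.

\smallskip
(iv) The relaxed problem is strictly convex and quadratic, and it decouples into $n$ identical scalar problems. Its unique solution is therefore $\phi(t)\eta$, where the scalar function $\phi$ does not depend on $\eta$. Its jump is $b_1\eta$ for some $b_1\in\R$. Since $\Omega\neq\emptyset$, we have $b_1\neq0$.
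\end{proof}

{\bf Remarks.}
\begin{itemize}
\item The statements on the size of $\Omega$ cannot be improved. If $F(\eta)=0$, the constant trajectory solves \eqref{P}. For a smooth $F$ supported in a small ball, nonexistence is thus confined to that ball. For the polynomial $F(x)=(x^1)^2$, solutions exist from every point of a hyperplane.
\item The quadratic form of the kinetic term is used to obtain \eqref{EL}. We do not claim that every nontrivial Lagrangian covered by \cite{BBN} is a counterexample.
\end{itemize}

\section{Optimality of the lower bound}

The least average adjustment cost compatible with an error $\ve$ is
\[
K_\eta(\ve):=\inf\{K(x): x\mbox{ is admissible in \eqref{P}},\ J(x)\leq V(\eta)+\ve\}.
\]
We first show that its order of growth, on the scale of powers of $\log\frac1\ve$, does not depend on $F$ or on $\eta\in\Omega$.

\begin{lemma}\label{upper}
Let $\eta\in\Omega$ and $\gamma>0$. Then $K_\eta(\ve)=O((\log\frac1\ve)^\gamma)$ as $\ve\to0$ if and only if $\sigma(N)=O((\log N)^\gamma)$ as $N\to\infty$. Under the latter condition, every relaxed solution is a sum of $T_j$-periodic functions which belong to $W^{\theta,2}_{\rm loc}$ for all $\theta<1$.
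\end{lemma}

\begin{proof}
The necessity follows from Lemma \ref{lower}. Assume that $\sigma(N)=O((\log N)^\gamma)$, and let $x$ be a relaxed solution. By \eqref{EL} and Theorem \ref{proj}(i)--(iii), $|c_\lambda(x')|\leq C|\rho_\lambda/\lambda|$. For $0<s\leq\frac12$, define $u_s\in M$ by \eqref{steklov}, and let $x_s\in X$ satisfy $x_s(0)=x(0)$ and $x_s'=u_s$. Then
\[
c_\lambda(u_s)=c_\lambda(x')\frac{e^{i\lambda s}-1}{i\lambda s},
\]
and a dyadic summation gives
\[
K(x_s)\leq C\sum_\lambda\Big|\frac{\rho_\lambda}\lambda\Big|^2\min\Big(1,\frac1{\lambda^2s^2}\Big)\leq C\sum_{l\geq0}4^{-l}\sigma(2^l/s)\leq C\Big(\log\frac1s\Big)^\gamma .
\]
In particular $x_s$ is admissible, by Corollary \ref{energy}. By \eqref{EL} and Theorem \ref{proj}(iv), $\|u_s-x'\|\leq C\sqrt s$. The linear terms of \eqref{taylor} vanish for $v=x_s-x$, so $J(x_s)\leq V(x(0))+Cs$. Taking $x(0)=\eta$ and $s=\ve/C$ proves the sufficiency.

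The bound on $\sigma$ also gives $\sum|\lambda|^{2\theta}|c_\lambda(x')/\lambda|^2<+\infty$ for all $\theta<1$. Hence $\sum|c_\lambda(x')/\lambda|<+\infty$. Letting $s\to0$ in the expansion of $x_s$, we obtain
\[
x(t)=x(0)+\sum_{\lambda\in\Lambda}\frac{c_\lambda(x')}{i\lambda}\big(e^{i\lambda t}-1\big).
\]
Assigning each pair $\pm\lambda$ to one progression $\frac{2\pi}{T_j}\Z$ which contains it gives the required decomposition.
\end{proof}

\begin{theorem}\label{sharp}
Let $F$ be nonconstant and satisfy \eqref{A}.
\begin{itemize}
\item[(i)] If $m=2$ and $T_2/T_1$ is badly approximable, then for every $\eta\in\Omega$ and all small $\ve$,
\[
c\log\frac1\ve\leq K_\eta(\ve)\leq C\log\frac1\ve .
\]
\item[(ii)] Let $m\geq2$. For all $(T_1,\dots,T_m)$ outside a Lebesgue null set independent of $F$, and for every $\eta\in\Omega$,
\[
K_\eta(\ve)=O\Big(\Big(\log\frac1\ve\Big)^\gamma\Big)\quad\Longleftrightarrow\quad\gamma>2(m-1).
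\]
\end{itemize}
In both cases, every relaxed solution from $\eta\in\Omega$ is a sum of $T_j$-periodic functions of class $W^{\theta,2}_{\rm loc}$ for all $\theta<1$, but it is not a sum of absolutely continuous $T_j$-periodic functions.
\end{theorem}

\begin{proof}
We may assume that $d=m$. By Theorem \ref{main} and Lemma \ref{upper}, it suffices to estimate $\sigma$. By Proposition \ref{divisors}(ii), this amounts to estimating $\sum_{k\leq N}Q_k^2$, with $Q_k$ as in \eqref{Q} and $\nu=m-1$, for each of the $m$ vectors $\alpha=(T_j/T_i)_{j\neq i}$. We do so by standard arguments of Diophantine approximation.

(i) The points $0$ and $k\alpha$, for $2^l\leq k<2^{l+1}$, are at mutual distances at least $c2^{-l}$ modulo $1$. So the sum of $\langle k\alpha\rangle^{-2}$ over this block is at most $C4^l$, and the sum of $Q_k^2$ is at most $C$. Therefore $\sigma(N)=O(\log N)$.

(ii) Let $\alpha$ be uniformly distributed in $(\R/\Z)^\nu$, and set $P_k=\prod_j\langle k\alpha_j\rangle$. For fixed $k$ the factors are independent and uniform on $[0,\frac12]$. So for $0<\delta\leq1$, the event $P_k\leq\delta$ has probability at most $C\delta(\log\frac e\delta)^{\nu-1}$. Summing over dyadic ranges of $P_k$, we get
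\[
\int\min\big(1,\delta^2/P_k^2\big)\,d\alpha\leq C\delta\Big(\log\frac e\delta\Big)^{\nu-1}.
\]
Take $\delta=k^{-1}(\log k)^{-\gamma/2}$ for $k\geq3$, so that $\delta^2/P_k^2=Q_k^2(\log k)^{-\gamma}$. If $\gamma>2\nu$, the right side is summable in $k$. Hence $\sum_kQ_k^2(\log k)^{-\gamma}<+\infty$ for almost every $\alpha$. Using a sequence of exponents decreasing to $2\nu$, we conclude that for almost all periods $\sigma(N)=O((\log N)^\gamma)$ for every $\gamma>2\nu$.

For the converse we use Gallagher's theorem \cite{Ga}, which is Khinchin's theorem when $\nu=1$: if $\psi>0$ is nonincreasing and $\sum\psi(k)(\log k)^{\nu-1}=+\infty$, then for almost every $\alpha$ we have $P_k<\psi(k)$ infinitely often. Take $\psi(k)=\big(k(\log k)^\nu\log\log k\big)^{-1}$ for large $k$. Then $Q_k>(\log k)^\nu\log\log k$ infinitely often, so $\sigma(N)$ is not $O((\log N)^{2\nu})$.
\end{proof}

\end{document}
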